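# On the Fundamental Limits of Adversarially Robust Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy an adversary needs to defeat every subspace learning algorithm. The data follow the spiked covariance model of any fixed rank, and the adversary inspects the data matrix before adding a matrix of bounded Frobenius norm. We first show that singular value soft-thresholding, followed by random rounding, works up to an explicit budget $g$, the distance of the outlying singular values from the noise edge. Under the standard hardness conjecture for the spiked Wishart model, no polynomial-time algorithm works beyond $g$. We then remove the complexity constraint and prove, unconditionally, that the threshold is the quadratic Wasserstein distance $w$ between the law of the data and the law of the noise. The optimal transport map supplies both the attack and the defense. Finally, we show that, whenever PCA works on the clean data, the two thresholds coincide only for the Gaussian prior.

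## I. Introduction

Principal component analysis (PCA) is the usual way to learn a low-dimensional subspace from data, and the data are often supplied by parties who cannot be trusted. Li, Lai and Cui [1] considered an adversary who reads the entire data matrix and may change all of it, subject to an energy budget. They derived the attack that maximizes the largest principal angle. In particular, a budget above $(\sigma_k-\sigma_{k+1})/\sqrt2$ lets the adversary turn this angle to $\pi/2$. They left the design of a defense as an open direction.

In this paper, we ask how large a budget the best defense can withstand. A defense needs some knowledge of the clean data, so we work in the spiked covariance model, with the dimension proportional to the sample size. The learner succeeds if its subspace keeps a nonvanishing correlation with the true one under every admissible attack.

We first consider polynomial-time learners. A simple spectral method succeeds as long as the adversary cannot afford to push all outlying singular values back to the noise edge. It is far from clear that this is optimal, since after such an attack the singular vectors still carry the non-Gaussian structure of the signal. We prove optimality by an average-case reduction.

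We then allow unlimited computation. An adversary who can afford to transport the law of the data to the law of the noise can hide the presence of a signal. We show that the same budget prevents estimation, and that no smaller budget does. The defense is to subtract from the observed matrix its image under the optimal transport map. Comparing the two thresholds shows that robustness opens a gap between statistics and computation for every non-Gaussian prior in our model, at every signal strength above the spectral transition.

Our study is related to several works on estimation under perturbations of all samples. Awasthi, Chen and Vijayaraghavan [2] characterize the error of principal subspace estimation under $\ell_q$ perturbations, $q>2$, up to logarithmic factors. For sparse PCA under entrywise perturbations, d'Orsi, Kothari, Novikov and Steurer [3] give robust algorithms and low-degree evidence that robustness has a computational price; see also [4]. Liu and Loh [5] obtain rates under Wasserstein contamination. Chao and Dobriban [6] find exact minimax risks for location and regression under a joint contamination model that includes our adversary. As far as we know, no sharp threshold for subspace learning against this adversary was available, with or without a complexity constraint.

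Several ideas come from elsewhere. Optimal transport is known to describe the adversarial risk of binary classification [7], [8]. Mahloujifar, Diochnos and Mahmoody [9] use concentration of measure to build cheap attacks, as we do in Lemma 3. Our reduction builds on the quiet planting of Bandeira, Kunisky and Wein [10], who hide a vector in the top eigenspace of a noise matrix. We need to reproduce the position of the signal across the whole spectrum, up to a small Frobenius error.

Section II formulates the problem and states the main theorem. Section III treats polynomial-time learners, and Section IV treats arbitrary learners. Section V compares the thresholds, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem formulation

Fix $\gamma>0$, an integer $k\ge1$, and $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_k)$ with $\theta_1\ge\dots\ge\theta_k>0$. Fix also a symmetric sub-Gaussian distribution $\pi$ on $\mathbb R$ with unit variance. Let $n=\lceil d/\gamma\rceil$ and $d\to\infty$. The clean data matrix is

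$$X=S+W\in\mathbb R^{d\times n},\qquad S=U\Theta V^\top. \tag{1}$$

The entries of $\sqrt d\,U\in\mathbb R^{d\times k}$ have law $\pi$, those of $V\in\mathbb R^{n\times k}$ and $W$ have law $N(0,1/n)$, and all are independent. Given $U$, the columns of $\sqrt nX$ are thus independent samples from $N(0,I+U\Theta^2U^\top)$. We write $P$ for the law of $X$ and $Q$ for the law of $W$.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(\cdot)$ for the decreasing vector of singular values. Random quantities converge in probability, and "w.h.p." means with probability tending to one. Let $\bar U$ be an orthonormal polar factor of $U$. Since $U^\top U\to I$, we have $\|U-\bar U\|_F\to0$.

**Definition 1.** An *attack* with budget $\eta$ is a randomized map $X\mapsto Y$ with $\|Y-X\|_F\le\eta$. A *learner* is a randomized map from $Y$ to a matrix $\hat U\in\mathbb R^{d\times k}$ with orthonormal columns. Its *accuracy* at budget $\eta$ is the infimum of $\mathbb E\|\hat U^\top U\|_F^2$ over all attacks.

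Up to $o(1)$, the quantity $\|\hat U^\top U\|_F^2$ is the sum of the squared cosines of the principal angles. Both players know the model. The adversary knows the learner but not its random choices, and has no computational limit.

Put $b=1+\sqrt\gamma$. Let $s_j=\sqrt{(1+\theta_j^2)(1+\gamma/\theta_j^2)}$ if $\theta_j^2>\sqrt\gamma$, and $s_j=b$ otherwise. The two thresholds are

$$g=\Big(\sum_{j=1}^k(s_j-b)^2\Big)^{1/2},\qquad w=w_d=\min_{X\sim P,\;Y\sim Q}\big(\mathbb E\|X-Y\|_F^2\big)^{1/2},$$

where the minimum is over couplings. The coupling in (1) gives $w\le\|\Theta\|_F$.

Algorithms use exact real arithmetic, Gaussian sampling and singular value decompositions. The following assumption is used only for the polynomial-time lower bound.

**Assumption 1.** Fix $\beta\in(-1,0)$, and let $\sqrt N x\in\mathbb R^N$ have independent entries of law $\pi$. No randomized polynomial-time test distinguishes $N$ samples of $N(0,I+\beta xx^\top)$ from $N$ samples of $N(0,I)$ with error tending to zero along an infinite sequence of dimensions $N$.

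If $I+\beta xx^\top$ is not positive definite, an event of vanishing probability, it is replaced by $I$. Assumption 1 is a special case of the conjectured hardness of the spiked Wishart model below its spectral threshold. The corresponding lower bound for low-degree polynomials is proved in [10].

**Theorem 1.** In model (1), the following hold.

1. There is a polynomial-time learner with accuracy at least $(g^2-\eta^2)/\|\Theta\|_F^2-o(1)$. Under Assumption 1, for every fixed $\eta>g$, the accuracy of every polynomial-time learner tends to zero.
2. There is a learner with accuracy at least $(w_d^2-\eta^2)/\|\Theta\|_F^2-o(1)$. For every fixed $\delta>0$, the accuracy of every learner at budget $w_d+\delta$ tends to zero.
3. If $\pi$ is Gaussian, then $w_d\to g$. If $\pi$ is not Gaussian and $\theta_1^2>\sqrt\gamma$, then $\liminf w_d>g$.

Neither learner needs to know $\eta$. Their guarantees hold even if the adversary also sees $U$, $V$ and $W$, whereas the attacks in the lower bounds see only $X$.

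## III. Optimal polynomial-time defense strategy

In this section, we prove part 1 of Theorem 1. The rounding step and the passage from learning to testing will be used again in Section IV.

### A. Case with $\eta<g$

Both of our defenses first compute an estimate $R$ of $S$. They then *round* it: choose a left singular vector of $R$ with probability proportional to its squared singular value, and complete it to an orthonormal matrix $\hat U$. If $R=0$, the output is arbitrary.

**Lemma 1.** Uniformly over random matrices $R$, rounding gives

$$\mathbb E\|\hat U^\top U\|_F^2\ge\frac{\mathbb E\big(2\langle R,S\rangle-\|R\|_F^2\big)_+}{\|\Theta\|_F^2}-o(1).$$

*Proof.* Let $\omega=\|U^\top R\|_F^2/\|R\|_F^2$, with $\omega=0$ if $R=0$. The left side is at least $\mathbb E\omega$. By Cauchy–Schwarz,

$$2\langle R,S\rangle-\|R\|_F^2\le2\sqrt\omega\,\|R\|_F\|V\Theta\|_F-\|R\|_F^2\le\omega\|V\Theta\|_F^2 .$$

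Finally, $\omega\le\|U\|_F^2$ is bounded in $L^2$, and $\|V\Theta\|_F^2\to\|\Theta\|_F^2$ in $L^2$. ∎

Let $K=\{M:\|M\|\le b+d^{-1/4}\}$. Distances to $K$ and projections onto $K$ are taken in the Frobenius norm.

**Lemma 2.** We have $W\in K$ w.h.p., $\mathrm{dist}(X,K)\to g$, and $\|\sigma(X)-\sigma(W)\|\to g$. The same holds if $U$ is replaced by a deterministic matrix with orthonormal columns.

*Proof.* See Appendix A. ∎

Our polynomial-time defense rounds $R=Y-\mathrm{proj}_K(Y)$, which is the usual soft-thresholding of the singular values of $Y$. It uses neither $\pi$ nor $\Theta$.

Write $Y=X+\Delta$ and suppose that $W\in K$. Since $K$ is convex,

$$0\le\langle R,\mathrm{proj}_K(Y)-W\rangle=\langle R,S+\Delta-R\rangle .$$

Since $X+\Delta-R\in K$, it follows that

$$\mathrm{dist}(X,K)^2\le\|R-\Delta\|_F^2+2\langle R,S+\Delta-R\rangle=\|\Delta\|_F^2+2\langle R,S\rangle-\|R\|_F^2. \tag{2}$$

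Lemmas 1 and 2 now give the accuracy claimed in part 1.

### B. Case with $\eta>g$

We say that a random matrix $Y_0$ is *within $t$ of $P$* if it can be coupled with $X\sim P$ so that $\|Y_0-X\|_F\le t$ w.h.p. The next lemma shows that conditioning on a likely event costs the adversary nothing.

**Lemma 3.** Let $\mathcal E$ be an event, possibly involving further randomness, whose probability is bounded away from zero. Then $X\sim P$ can be coupled with a matrix $X'$ having the conditional law of $X$ given $\mathcal E$, so that $\|X-X'\|_F\to0$.

*Proof.* See Appendix A. ∎

Both lower bounds rest on the following theorem.

**Theorem 2.** Fix $c,\delta>0$. Suppose that a learner has accuracy at least $c$ at budgets $\eta_d$, along an infinite sequence of dimensions. Then there is a test which, along that sequence,

- outputs 0 w.h.p. on an input with law $Q$;
- outputs 1 w.h.p. on every input within $\eta_d-\delta$ of $P$.

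The test runs in polynomial time, given calls to the learner.

*Proof.* See Appendix B. ∎

The test runs the learner on two slightly noisy copies of its input and compares the outputs. On pure noise, symmetry forces the outputs to be nearly orthogonal. Near $P$, robustness forces them to overlap.

It remains to construct a law near $P$ that efficient tests cannot tell from $Q$.

**Theorem 3.** For every $\delta>0$, there are $\beta\in(-1,0)$ and a randomized polynomial-time map with the following property. It takes the samples of Assumption 1, with $N=kd$, to a matrix $Y_0\in\mathbb R^{d\times n}$. In the unspiked case, $Y_0\sim Q$. In the spiked case, $Y_0$ is within $g+\delta$ of $P$.

*Proof.* See Appendix C. ∎

Suppose that the accuracy of a polynomial-time learner at some $\eta>g$ does not tend to zero. Take $\delta=(\eta-g)/2$ and apply the test of Theorem 2 to the output of Theorem 3. This contradicts Assumption 1 and completes the proof of part 1.

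## IV. Optimal defense strategy without the complexity constraint

We now replace the projection onto $K$ by the optimal transport map. By Brenier's theorem [11], the coupling that defines $w$ is $(X,T(X))$, where $T=\nabla\varphi$ and $\varphi$ is convex.

We use Caffarelli's contraction theorem [12], in the form stated in [13, Theorem 1]. If two laws have smooth densities $e^{-f_1}$ and $e^{-f_0}$ with $\nabla^2f_1\preceq nI$ and $\nabla^2f_0\succeq nI$, then the optimal map from the first to the second is 1-Lipschitz. Here

$$\frac{dP}{dQ}(Y)=\mathbb E_S\exp\big(n\langle S,Y\rangle-n\|S\|_F^2/2\big)$$

is smooth and log-convex in $Y$, so $T$ is 1-Lipschitz. This application to Gaussian convolutions is known; see [13, Section 4].

### A. Case with $\eta<w$

The following inequality holds in every dimension and for every signal distribution.

**Theorem 4.** Let $S$ be any square-integrable random matrix independent of $W\sim Q$. Define $T$ and $w$ from the law of $X=S+W$, and put $R(Y)=Y-T(Y)$. For every square-integrable $\Delta$, with arbitrary dependence on $S$ and $W$,

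$$\mathbb E\|R(X+\Delta)-S\|_F^2\le\mathbb E\|S\|_F^2-w^2+\mathbb E\|\Delta\|_F^2. \tag{3}$$

*Proof.* Put $Y=X+\Delta$, $M=T(Y)$ and $R=Y-M$. As $\nabla\varphi$ is 1-Lipschitz, the convex conjugate $\varphi^*$ is 1-strongly convex, and $Y\in\partial\varphi^*(M)$. Hence

$$\varphi^*(W)\ge\varphi^*(M)+\langle Y,W-M\rangle+\tfrac12\|W-M\|_F^2 .$$

Fenchel's inequality gives $\varphi(X)\ge\langle X,M\rangle-\varphi^*(M)$. Adding the two inequalities and rearranging, we obtain the analogue of (2):

$$\begin{aligned}\|X\|_F^2+\|W\|_F^2-2\varphi(X)-2\varphi^*(W)&\le\|X-M\|_F^2+2\langle R,M-W\rangle\\&=\|\Delta\|_F^2+2\langle R,S\rangle-\|R\|_F^2 .\end{aligned}$$

The expectation of the left side depends only on the marginal laws of $X$ and $W$, so we may replace $W$ there by $T(X)$. Since $\varphi(X)+\varphi^*(T(X))=\langle X,T(X)\rangle$, this expectation is $\mathbb E\|X-T(X)\|_F^2=w^2$. All terms are integrable because $\varphi$ grows at most quadratically. This proves (3). ∎

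Thus $\mathbb E[2\langle R,S\rangle-\|R\|_F^2]\ge w^2-\eta^2$ under any attack. By Lemma 1, rounding $Y-T(Y)$ achieves the accuracy claimed in part 2.

### B. Case with $\eta>w$

The attack $X\mapsto T(X)$ produces a matrix with the law of pure noise. This alone does not prevent learning, because a learner who expects this attack can invert it. Theorem 2 supplies the randomization that is needed.

We first claim that $\|R(X)\|_F\le w+\delta/2$ w.h.p. Otherwise, the opposite event has probability bounded away from zero along a subsequence. Since $R$ is 2-Lipschitz, Lemma 3 then gives $\|R(X)\|_F\ge w+\delta/4$ w.h.p. This contradicts $\mathbb E\|R(X)\|_F^2=w^2$, as $w$ is bounded.

Consequently, a matrix with law $Q$ is itself within $w+\delta/2$ of $P$. Suppose that some learner had nonvanishing accuracy at budget $w+\delta$. Theorem 2, applied with $\delta/2$, would give a test that outputs both 0 and 1 w.h.p. under $Q$. This completes the proof of part 2.

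## V. Comparison and examples

Part 3 of Theorem 1 is proved in Appendix D. The idea is that a transport of cost $g$ can do nothing except lower the outlying singular values. It therefore leaves a non-Gaussian singular vector at the edge of the spectrum, where a noise matrix has none.

The gap can also be bounded explicitly. Let $\kappa\in(0,1]$ be the largest correlation between a variable of law $\pi$ and a standard Gaussian variable.

**Proposition 1.** We have

$$\sum_{j=1}^k\Big(\sqrt{1+\theta_j^2}-1-\kappa\sqrt\gamma\Big)_+^2-o(1)\le w^2\le\sum_{j=1}^k\Big(\sqrt{1+\theta_j^2}-1\Big)^2+o(1).$$

*Proof.* For the upper bound, couple $W$ with $(I+U\Theta^2U^\top)^{1/2}W\sim P$.

For the lower bound, take a deterministic unit vector $\xi$ such that the empirical law of $\sqrt d\,\xi$ tends to $\pi$ in the quadratic Wasserstein distance. Let $\mathcal U$ be the set of its coordinate permutations. Each column $\bar u_j$ of $\bar U$ is within $o(1)$ of $\mathcal U$. For a standard Gaussian vector $z$, sorting gives $\mathbb E\max_{u\in\mathcal U}\langle z,u\rangle=(\kappa+o(1))\sqrt d$.

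The Chevet–Gordon inequality [14] states that

$$\mathbb E\max_{u\in\mathcal U}\|W^\top u\|\le1+n^{-1/2}\,\mathbb E\max_{u\in\mathcal U}\langle z,u\rangle .$$

Gaussian concentration and $T(X)\sim Q$ then give $\|T(X)^\top\bar u_j\|\le1+\kappa\sqrt\gamma+o(1)$. On the other hand, $\|X^\top\bar u_j\|\to\sqrt{1+\theta_j^2}$. The bound follows from $\|X-T(X)\|_F^2\ge\sum_j\|(X-T(X))^\top\bar u_j\|^2$. ∎

If $\pi$ is nonzero with probability $p$, then $\kappa\to0$ as $p\to0$, and the two bounds meet.

For comparison with PCA, let $k=1$ and $\theta_1^2>\sqrt\gamma$. At any budget above $g/\sqrt2$, the attack of [1] makes PCA return the second singular vector of $X$, whose correlation with $U$ vanishes [15]. The table evaluates these formulas for $\gamma=1$ and the prior that takes each of the values $\pm10$ with probability $0.005$ and is zero otherwise. For this prior, $\kappa\approx0.289$.

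| $\theta_1$ | PCA fails above | Polynomial-time threshold $g$ | Bounds on $w$ |
|---|---|---|---|
| 1.2 | 0.024 | 0.033 | 0.273 to 0.562 |
| 2 | 0.354 | 0.500 | 0.947 to 1.236 |
| 5 | 2.263 | 3.200 | 3.810 to 4.099 |

## VI. Conclusion

We have identified the budget at which subspace learning becomes impossible and, under Assumption 1, the budget at which it becomes intractable. We have also given defenses that reach both. The results locate the thresholds but do not give the best accuracy below them. For non-Gaussian priors, it remains open whether $w_d$ converges and whether its limit has a tractable formula.

## Appendix A: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let $p=\min(d,n)$ and $b_-=|1-\sqrt\gamma|$. We use two standard facts.

- The $p$ singular values of $W$ have a limiting density that is positive on $(b_-,b)$, and the extreme ones converge to $b_-$ and $b$ [16].
- For $j\le k$, we have $\sigma_j(X)\to s_j$ [17]. Here we may replace $U$ by $\bar U$, which changes $X$ by $o(1)$.

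The bound $\mathbb E\|W\|\le b$ and Gaussian concentration give $W\in K$ w.h.p. On that event, at most $k$ singular values of $X$ exceed $b+d^{-1/4}$, since $S$ has rank at most $k$. Hence $\mathrm{dist}(X,K)\to g$.

For $k<i\le p-k$, interlacing gives

$$|\sigma_i(X)-\sigma_i(W)|\le\sigma_{i-k}(W)-\sigma_{i+k}(W).$$

The right sides tend to zero uniformly, and their sum is at most $2k\|W\|$. The sum of their squares therefore tends to zero.

For $i>p-k$, both singular values tend to $b_-$. Indeed, $\sigma_i(X)\le\sigma_{i-k}(W)$, while $X$ has the law of $(I+U\Theta^2U^\top)^{1/2}W$, whose singular values dominate those of $W$. The indices $i\le k$ contribute $g^2+o(1)$. ∎

We next recall two transport inequalities. Write $\mathrm{KL}$ for relative entropy.

- (Marton [18]) If $\nu$ is a product law on $M$ coordinates, any law $\mu$ can be coupled with $\nu$ so that the expected number of differing coordinates is at most $\sqrt{M\,\mathrm{KL}(\mu\|\nu)/2}$.
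- (Talagrand [19]) If $\nu=N(0,I/n)$, any law $\mu$ can be coupled with $\nu$ at mean squared distance at most $(2/n)\,\mathrm{KL}(\mu\|\nu)$.

**Proof of Lemma 3.** Let $(U',V',W')$ have the conditional law of $(U,V,W)$ given $\mathcal E$. Its density with respect to the original law is bounded, so its relative entropy is $O(1)$.

Marton's inequality couples $U$ and $U'$ so that they differ in $O(\sqrt d)$ entries on average. Under both laws, all entries are $O(\sqrt{\log d/d})$ w.h.p. Thus $\|U-U'\|_F\to0$.

Now apply Talagrand's inequality to the conditional law of $(V',W')$ given $U'$. By the chain rule, this gives a Gaussian pair $(V,W)$, independent of $(U,U')$, at mean squared distance $O(1/n)$ from $(V',W')$. The resulting data matrices differ by $o(1)$. ∎

## Appendix B: Proof of Theorem 2

Replace the learner by $Y\mapsto G_1^\top\hat U(G_1YG_2)$, where $G_1,G_2$ are independent uniform signed permutation matrices. The model and the class of attacks are invariant under these maps, so the accuracy is still at least $c$.

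Let $A(Y)$ be the mean of $\hat U\hat U^\top$ over the learner's randomness. Then

$$0\preceq A\preceq I,\qquad \mathrm{tr}\,A=k,\qquad A(G_1YG_2)=G_1A(Y)G_1^\top. \tag{4}$$

For $\rho\in(0,1)$ and $\tau=\sqrt{1-\rho^2}$, put $A_\rho(Y)=\mathbb E_{W'\sim Q}\,A(\rho Y+\tau W')$.

**Step 1: For every fixed $\rho$, $\mathbb E\|A_\rho(W)\|_F^2\to0$.**

By (4), each diagonal entry of $A(W)$ lies in $[0,1]$ and has mean $k/d$. Gaussian hypercontractivity [20] states that $\|f_\rho\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$. The diagonal therefore contributes at most $d(k/d)^{2/(1+\rho^2)}=o(1)$.

For $i\ne i'$, expand $A_{ii'}(W)$ in the orthonormal Hermite basis $h_\alpha(\sqrt nW)$, $\alpha\in\mathbb N^{d\times n}$. Passing to $A_\rho$ multiplies each coefficient by $\rho^{|\alpha|}$. Degrees above $D$ contribute at most $k\rho^{2D}$. It suffices to show that, for each fixed $D$, degrees at most $D$ contribute $o(1)$.

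View $\alpha$ as a bipartite multigraph on the rows and columns. By sign symmetry, its coefficient vanishes unless the vertices of odd degree are exactly $i$ and $i'$. In that case, $\alpha$ contains a path from $i$ to $i'$.

By permutation symmetry, the coefficient is a constant $a_{\mathcal O}$ on each orbit $\mathcal O$ of triples $(i,i',\alpha)$. There are $O(1)$ orbits of degree at most $D$. Fix one that satisfies the parity condition. If its graphs touch $p$ vertices, then $|\mathcal O|$ is of order $d^p$. Define

$$H_{\mathcal O}=\sum_{(i,i',\alpha)\in\mathcal O}h_\alpha(\sqrt nW)\,e_ie_{i'}^\top .$$

We bound this matrix by the trace method, as is usual for graph matrices [21].

A term of $\mathbb E\,\mathrm{tr}(H_{\mathcal O}H_{\mathcal O}^\top)^2$ involves four graphs whose marked vertices are joined in a cycle. The term is $O(1)$, and it vanishes unless every edge that occurs does so in at least two graphs. In a nonzero term, every vertex that occurs thus lies in at least two graphs.

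Suppose that each such vertex lies in exactly two. Follow the path between the marked vertices of the first graph. It starts at a vertex shared with the fourth graph. Its first edge must then be shared with the fourth graph, and by induction so must the whole path. But its last vertex is also in the second graph, a contradiction.

Hence a nonzero term touches at most $2p-1$ vertices, and $\mathbb E\|H_{\mathcal O}\|^4=O(d^{2p-1})$. By (4),

$$|\mathcal O|\,|a_{\mathcal O}|=|\mathbb E\langle A(W),H_{\mathcal O}\rangle|\le k\,\mathbb E\|H_{\mathcal O}\|=O(d^{p/2-1/4}).$$

The orbit contributes at most $|\mathcal O|a_{\mathcal O}^2=O(d^{-1/2})$, which proves Step 1.

**Step 2: There is a fixed $\rho$ such that, for every $Y_0$ within $\eta_d-\delta/2$ of $P$,**

$$\mathbb E\|A_\rho(Y_0)\|_F^2\ge c_1-o(1),\qquad c_1=c^2/(4k). \tag{5}$$

Fix an integer $r$. Draw a signal $S_1=U_1\Theta V_1^\top$ and independent matrices $W_1,W_2\sim Q$, and put

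$$X_1=S_1+W_1,\qquad X=S_1+\rho W_1+\tau W_2 .$$

Both matrices follow (1). Draw $Y_0$ given $X_1$ according to the assumed coupling. Draw $U_2,\dots,U_r$ independently from the posterior law of $U$ given $X$. Then $U_1,\dots,U_r$ are independent posterior samples given $X$.

Let $\Omega=(U_1,V_1,W_1,Y_0,U_2,\dots,U_r)$. The first four components are independent of $W_2$, and the others are generated from $X$. The mutual information therefore satisfies

$$I(W_2;\Omega)\le I(X;U_2,\dots,U_r)\le r\,I(X;U_1)\le rn\|\Theta\|_F^2/2 .$$

The last step bounds $I(X;U_1)$ by the mean relative entropy of $N(S_1,I/n)$ with respect to $Q$.

Applying Talagrand's inequality conditionally on $\Omega$, we obtain $W'\sim Q$, independent of $\Omega$, with $\mathbb E\|W'-W_2\|_F^2\le r\|\Theta\|_F^2$. Put $Y=\rho Y_0+\tau W'$. Then

$$Y-X=\rho(Y_0-X_1)-(1-\rho)S_1+\tau(W'-W_2).$$

By Markov's inequality, $\mathbb P(\|Y-X\|_F>\eta_d)\le Cr\tau^2/\delta^2+o(1)$. Here and below, $C$ depends only on the model.

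Consider the attack that samples $Y$ from its conditional law given $X$, and leaves $X$ unchanged if the budget would be exceeded. It uses only $X$. With $M(X)=\mathbb E[UU^\top\mid X]$, the accuracy assumption and Cauchy–Schwarz give

$$c\le\mathbb E\langle A(Y),M(X)\rangle+C\tau\sqrt r/\delta+o(1).$$

The average of the matrices $U_iU_i^\top$ approximates $M(X)$ with mean squared error at most $(k+o(1))/r$, and $\|A\|_F\le\sqrt k$. Moreover, since $W'$ is independent of $\Omega$,

$$\mathbb E\langle A(Y),U_iU_i^\top\rangle=\mathbb E\langle A_\rho(Y_0),U_iU_i^\top\rangle .$$

Combining these facts, we obtain

$$c\le\big(k\,\mathbb E\|A_\rho(Y_0)\|_F^2\big)^{1/2}+k/\sqrt r+C\tau\sqrt r/\delta+o(1).$$

Choosing $r$ large and then $\tau$ small proves (5).

**Step 3: The test.**

Let $Y_0$ be within $\eta_d-\delta$ of $P$. Then $\|A_\rho(Y_0)\|_F^2\ge c_1/2$ w.h.p. Otherwise, along a subsequence, we could condition on the opposite event. By Lemma 3, the conditioned matrix would be within $\eta_d-\delta/2$ of $P$, contradicting (5).

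For any fixed input, $\|A_\rho(Y_0)\|_F^2$ is the mean of $\|\hat U^\top\hat U'\|_F^2\in[0,k]$. Here $\hat U$ and $\hat U'$ come from independent runs on independent copies of $\rho Y_0+\tau W'$. Average this statistic over $d$ independent pairs, and output 1 if the average exceeds $c_1/4$. Chebyshev's inequality, Step 1 and the preceding paragraph prove the theorem. ∎

## Appendix C: Proof of Theorem 3

For matrices $M_1,M_2$ of the same size, put $H_i=(M_iM_i^\top)^{1/2}$. With $\|\cdot\|_*$ the nuclear norm,

$$\min_{\Lambda\text{ orthogonal}}\|M_1\Lambda-M_2\|_F^2\le\|H_1-H_2\|_F^2\le\|H_1^2-H_2^2\|_* . \tag{6}$$

The first inequality follows from $\|M_1^\top M_2\|_*=\|H_1H_2\|_*\ge\mathrm{tr}\,H_1H_2$. The second is the Powers–Størmer inequality [22].

We will choose a small $\zeta>0$ and then a much smaller $\varepsilon>0$. Put $m=\lfloor\varepsilon d\rfloor$ and $\beta=-1+\varepsilon^3$. Implied constants depend only on the model.

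**Step 1: The map.**

(a) Let $Z$ consist of the first $N-m$ samples, and let $\mathcal L$ be the orthogonal complement of their span. Choose a uniform orthonormal basis $L\in\mathbb R^{kd\times m}$ of $\mathcal L$, and cut it into $d\times m$ blocks $L_1,\dots,L_k$. Put

$$B=\sqrt k\,[L_1,\dots,L_k],\qquad\Psi=B(B^\top B)^{-1/2}.$$

The matrix $B$ has full column rank almost surely.

(b) Let $U_*=[e_1,\dots,e_k]$, and independently draw $X_*=U_*\Theta V_*^\top+W_*$. Let $Y_*$ have the singular vectors of $X_*$ and the singular values of $W_*$. Put $H_*=(X_*X_*^\top)^{1/2}$ and $H=(Y_*Y_*^\top)^{1/2}$. By Lemma 2, $\|H_*-H\|_F\to g$.

(c) Divide $[b_-,b]$ into equal intervals of length at most $\zeta$, and add the point $0$ as a further class if $\gamma>1$. Assign each eigenvalue of $H$ to its nearest class. This gives $q=O(1/\zeta)$ spectral projectors $\Pi_l$ with sum $I$. For small $\varepsilon$, w.h.p. each class contains at least $km$ eigenvalues, all within $2\zeta$ of one another.

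Choose isometries $J_l$ from $\mathbb R^{km}$ into the range of $\Pi_l$, and put

$$D_l=U_*^\top\Pi_lU_*,\qquad\Phi=\sum_lJ_l\,(D_l^{1/2}\otimes I_m).$$

Then $\Phi$ is an isometry, and

$$\Phi^\top\Pi_l\Phi=D_l\otimes I_m. \tag{7}$$

If some class is too small, let $\Phi$ be any isometry.

(d) Draw a uniform orthogonal $d\times d$ matrix $O$ subject to $O\Phi=\Psi$, and an independent uniform orthogonal $n\times n$ matrix $O'$. Output $Y_0=OY_*O'$.

In the unspiked case, the law of $Z$ is invariant under $I_k\otimes G$ for every orthogonal $G$. This transformation replaces $\Psi$ by $G\Psi$. Hence $O$ is uniform and independent of $Y_*$. As $Y_*$ has the singular values of a Gaussian matrix, $Y_0\sim Q$.

**Step 2: The position of the spike.**

In the spiked case, write $x=\mathrm{vec}(U)/\sqrt k$, so that $U$ has the law required in (1). Let $\hat x=x/\|x\|$. The estimates in Steps 2 and 3 hold w.h.p.

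We have $\|Z^\top\hat x\|^2\le(\varepsilon^3+o(1))N$. The component of $Z$ orthogonal to $x$ is a standard Gaussian matrix of size $(N-1)\times(N-m)$. Thus the smallest singular value of $Z$ is at least $(\varepsilon/(2k)-o(1))\sqrt N$. It follows that

$$\mathrm{dist}(\hat x,\mathcal L)^2=\hat x^\top Z(Z^\top Z)^{-1}Z^\top\hat x=O(\varepsilon).$$

Let $Lz$, with $\|z\|=1$, be the normalized projection of $x$ onto $\mathcal L$. Then $\|U-B(I_k\otimes z)\|=O(\sqrt\varepsilon)$.

We also have $\|B^\top B-I\|=O(\sqrt\varepsilon)$. To see this, note that changing the basis of $\mathcal L$ multiplies $B$ on the right by an orthogonal matrix. We may therefore take $Lz$ as the first basis vector. Given $x$, the others can be taken to form a uniform frame in $x^\perp$. Such a frame can be coupled, within $O(\sqrt\varepsilon)$ in operator norm, with a matrix of independent $N(0,1/N)$ entries.

Up to the order of its columns, $B$ is then within $O(\sqrt\varepsilon)$ of $[U,\Xi]$. Here $\Xi$ is a $d\times k(m-1)$ matrix of independent $N(0,1/d)$ entries, independent of $U$. The singular values of $[U,\Xi]$ are $1+O(\sqrt\varepsilon)$, which proves the estimate.

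Consequently, $F=O^\top\bar U$ satisfies $\|F-\Phi(I_k\otimes z)\|=O(\sqrt\varepsilon)$. By (7),

$$\|F^\top\Pi_lF-U_*^\top\Pi_lU_*\|_*=O(\sqrt\varepsilon)\quad\text{for all }l. \tag{8}$$

**Step 3: A rotation that almost preserves $H$.**

Let $\mathcal N_l$ be spanned by the columns of $\Pi_lU_*$ and $\Pi_lF$. Its dimension is at most $2k$. By (8) and (6), applied to transposes, there is an orthogonal map $\Gamma_l$ of $\mathcal N_l$ with

$$\|\Gamma_l\Pi_lU_*-\Pi_lF\|_F^2=O(\sqrt\varepsilon).$$

Let $\Gamma'$ act as $\Gamma_l$ on each $\mathcal N_l$ and as the identity on their common orthogonal complement.

On the range of $\Pi_l$, the matrix $H$ is within $2\zeta$ of a scalar, and $\Gamma'-I$ has rank at most $2k$. Their commutator there has Frobenius norm $O(\zeta)$. Summing over $l$ gives

$$\|\Gamma'H\Gamma'^\top-H\|_F^2=O(q\zeta^2),\qquad\|\Gamma'U_*-F\|_F^2=O(q\sqrt\varepsilon).$$

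Now move the columns of $\Gamma'U_*$ to those of $F$ by $k$ successive plane rotations, each fixing the columns already matched. Their product differs from $I$ by $O(\|\Gamma'U_*-F\|_F)$ in Frobenius norm. We obtain an orthogonal matrix $\Gamma$ with

$$\Gamma U_*=F,\qquad\|\Gamma H\Gamma^\top-H\|_F^2=O(\zeta+\sqrt\varepsilon/\zeta).$$

We choose $\Gamma$ as a function of $F$ and the objects in (b) and (c), so that $\Gamma U_*=F$ always holds. Choose $\zeta$ and $\varepsilon$ so that $\|\Gamma H\Gamma^\top-H\|_F\le\delta/2$ w.h.p.

**Step 4: The coupling.**

By (6), there is an orthogonal matrix $\Lambda$ with

$$\|\Gamma X_*\Lambda-Y_*\|_F\le\|\Gamma H_*\Gamma^\top-H\|_F\le g+\delta/2+o(1).$$

Put $\bar X=O\Gamma X_*\Lambda O'$. Then $\|\bar X-Y_0\|_F$ obeys the same bound. It remains to identify the law of $\bar X$.

Condition on $U$ and on the objects in (b) and (c). If an orthogonal matrix $G$ satisfies $G\bar U=\bar U$, then $I_k\otimes G$ fixes $x$. Hence $GO$ and $O$ have the same conditional law. Replacing $O$ by $GO$ changes neither $F$ nor $\Gamma$. Therefore $O\Gamma$ is uniform among the orthogonal matrices that send $U_*$ to $\bar U$, independently of $X_*$. Also, $\Lambda O'$ is uniform and independent of $(U,O\Gamma,X_*)$.

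Given $U$, the matrix $\bar X$ thus has the law of $\bar U\Theta V^\top+W$. Realize it in this form and put $X=U\Theta V^\top+W$. Then $X\sim P$ and $\|X-\bar X\|_F\to0$. Hence $Y_0$ is within $g+\delta$ of $P$. ∎

## Appendix D: Proof of part 3 of Theorem 1

Since $T(X)\in K$ w.h.p., Lemma 2 gives $\liminf w\ge g$ for every prior.

**Case 1: $\pi$ is Gaussian.** Both $P$ and $Q$ are invariant under left and right rotations. Give $\sigma(X)$ and $\sigma(W)$ the same independent uniform singular vectors. This coupling shows that $w^2\le\mathbb E\|\sigma(X)-\sigma(W)\|^2$. By Mirsky's inequality, the integrand is at most $\|S\|_F^2$, so it is uniformly integrable. Lemma 2 gives $w\to g$.

**Case 2: $\pi$ is not Gaussian and $s_1>b$.** Suppose that $w\to g$ along a subsequence. On the event $T(X)\in K$, convexity gives

$$\|T(X)-\mathrm{proj}_K(X)\|_F^2\le\|T(X)-X\|_F^2-\mathrm{dist}(X,K)^2 .$$

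Taking expectations on that event shows that the left side tends to zero in probability. Let $v$ be the leading left singular vector of $X$, with a random sign. Then $\|T(X)^\top v\|\to b$.

Since $T(X)\sim Q$, it follows that, for each small fixed $\varepsilon>0$, the vector $v$ is within $o(1)$ of the span of the first $\lfloor\varepsilon d\rfloor$ left singular vectors of $T(X)$. This span is a uniformly distributed subspace.

Fix $t$, and put $f_t(y)=d^{-1}\sum_i\cos(t\sqrt d\,y_i)$. This function is $|t|$-Lipschitz. By concentration on the sphere, a uniform unit vector $y$ satisfies $|f_t(y)-e^{-t^2/2}|\le\zeta$ except with probability $2e^{-c'd}$, where $c'=c'(t,\zeta)>0$.

Apply this bound to a randomly rotated $\zeta$-net, of size at most $(3/\zeta)^{\varepsilon d}$, of the unit sphere of the subspace above. Taking $\varepsilon$ small in terms of $t$ and $\zeta$, and then letting $\zeta\to0$, we obtain

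$$f_t(v)\to e^{-t^2/2}. \tag{9}$$

On the other hand, put $a=\bar U^\top v$. From $\sigma_1(X)\le\|W\|+\|V\Theta\|\,\|U^\top v\|$, we get $\|a\|\ge(s_1-b)/\theta_1-o(1)$. Rotational invariance gives

$$v=\bar Ua+\sqrt{1-\|a\|^2}\;z,$$

where, given $U$, the vector $z$ is uniform on the unit sphere orthogonal to the columns of $\bar U$.

Up to $o(1)$, we may replace $\bar U$ by $U$, and $z$ by an independent $N(0,I/d)$ vector. The law of large numbers holds uniformly over $\|a\|\le1$, by equicontinuity. Writing $\hat\pi$ for the characteristic function of $\pi$, it gives

$$f_t(v)-e^{-(1-\|a\|^2)t^2/2}\prod_{j=1}^k\hat\pi(a_jt)\to0. \tag{10}$$

Pass to a further subsequence along which $a$ converges in law. By (9) and (10), almost every value $a$ of the limit is nonzero and satisfies $\prod_j\hat\pi(a_jt)=e^{-\|a\|^2t^2/2}$ for all rational $t$, hence for all $t$. A nontrivial linear combination of independent variables of law $\pi$ is therefore Gaussian. By Cramér's decomposition theorem, $\pi$ is Gaussian, a contradiction. ∎
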